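# MARS Made Simple: One Short Proof of Convergence With and Without Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS (Yuan et al., 2025) combines a preconditioner with a scaled version of the STORM momentum. Its $\tilde O(T^{-1/3})$ guarantee was obtained from six auxiliary lemmas and two Lyapunov arguments, one with weight decay and one without. We prove both cases together in about a page. The term that records the benefit of scaling is a difference of two mean squared errors, so the scaling parameter never enters the proof. Weight decay only changes the function to which the descent inequality is applied. The published statement is false if read literally. We prove it under the conventions of its original proof, restoring a factor $\rho$ and a time weight that were lost in that proof's last lines. Counterexamples show that neither correction can be omitted. Every numerical constant is matched or improved.

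## 1 Introduction

Recursive momentum improves the rate of nonconvex stochastic optimization from $O(T^{-1/4})$ to $\tilde O(T^{-1/3})$. Cutkosky and Orabona (2019) proved this for STORM, and Huang et al. (2021) extended it to preconditioned steps. Yuan et al. (2025), cited below as [Y], added a scaling parameter $\gamma_t$ and decoupled weight decay. Their main result is Theorem B.5, with Theorem B.6 as its weight-decay version. It bounds the estimation error and the step length for preconditioners bounded below, and it subtracts a term that measures the benefit of tuning $\gamma_t$.

The two added features account for most of the work in their proof. Recently, Jiang et al. (2026) gave a simplified analysis of STORM, but it covers neither feature, nor preconditioning. This raises a question:

> *Do scaling and weight decay need an analysis of their own?*

We show that one identity suffices for each. Our contributions are the following.

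- We prove one theorem that contains the corrected forms of both theorems of [Y]. The proof is in Appendices C and D. It uses the descent inequality for smooth functions, the bias–variance decomposition and Young's inequality, and it quotes no other result.
- The proof needs no expansion or optimization in $\gamma_t$, no cross-term lemma for weight decay, and no second argument for MARS-AdamW.
- We list the differences between our statement and the printed one, and refute the printed one with one-dimensional examples.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. Squares and square roots of vectors are taken coordinatewise. The samples $\xi_1,\xi_2,\dots$ are i.i.d., and $\mathbb E_t$ is expectation conditional on $\xi_1,\dots,\xi_t$.

## 2 Preliminaries

The objective is $F(x)=\mathbb E f(x,\xi)$ on $\mathbb R^d$, where $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $F_*=\inf F>-\infty$. Start from a fixed $x_1$ with $m_1=\nabla f(x_1,\xi_1)$. For $t\ge1$, MARS sets

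$$x_{t+1}=x_t-\eta_t\big(H_t^{-1}m_t+\lambda x_t\big),\tag{1}$$

$$m_{t+1}=\beta_{t+1}m_t+(1-\beta_{t+1})g_{t+1}+\gamma_{t+1}\beta_{t+1}\Delta_t,\tag{2}$$

where

$$g_{t+1}=\nabla f(x_{t+1},\xi_{t+1}),\qquad \Delta_t=g_{t+1}-\nabla f(x_t,\xi_{t+1}).$$

The $\gamma_t$ are deterministic real numbers, and $\gamma_t\equiv1$ gives the STORM momentum. The symmetric positive definite matrix $H_t$ may be any measurable function of $\xi_1,\dots,\xi_t$.

The general framework has $\lambda=0$. MARS-AdamW allows $\lambda>0$ and uses

$$H_t=\operatorname{diag}(\sqrt{v_t}+\epsilon),\qquad v_1=\tilde c_1^{\,2},\qquad v_{t+1}=(1-\eta_t^6)v_t+\eta_t^6\,\tilde c_{t+1}^{\,2}.\tag{3}$$

Here $\tilde c_t$ is a clipped gradient estimate, of which we use only that $\|\tilde c_t\|\le1$.

Let $\sigma^2$ bound the variance, $L$ be the smoothness constant, and $\rho$ bound $H_t$ from below (see Appendix B). The schedule is

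$$\eta_t=(s+t)^{-1/3},\qquad \beta_{t+1}=1-c\eta_t^2\ge0\ \ (t\ge1),\qquad c\ge\frac{32L^2}{\rho^2}+1,\qquad s\ge1.\tag{4}$$

**Conventions.** This is the process analyzed in the proofs of [Y], which differs from their pseudocode. Those proofs leave the first moment unclipped and start from $m_1=\nabla f(x_1,\xi_1)$. They also omit the bias corrections, which equal one when both averages give full weight to their first sample. The conditions $\beta_{t+1}\ge0$ and $s\ge1$ are hypotheses of their Lemmas C.2 and C.5.

**The printed bound.** Put

$$G=F(x_1)-F_*+\frac{\rho s^{1/3}\sigma^2}{16L^2},\qquad \ell=\log(s+T).$$

For $\lambda=0$ and $T\ge s\ge 8L^3/\rho^3$, the first inequality of [Y, Theorem B.5] reads

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)-m_t\|^2\le\Big(2\rho G+\frac{\rho c^2\sigma^2\ell}{4L^2}\Big)\frac1{T^{2/3}}-\frac{\rho^2\sum_{t=1}^TM_{t+1}}{8L^2T^{1/3}},\tag{5}$$

where $M_{t+1}$ is given by (8) below. Two corrections are needed:

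- $\rho c^2$ must be $\rho^2c^2$. Wang et al. (2026) noticed this. It costs nothing when $\rho\le1$.
- $M_{t+1}$ must carry a time weight, which we take to be $((s+t)/T)^{1/3}$.

Both factors are present in the telescoped inequality of [Y] and disappear only in the final rearrangement.

## 3 Method

Denote the estimation error and the step by

$$z_t=m_t-\nabla F(x_t),\qquad \delta_t=x_{t+1}-x_t.$$

### 3.1 Removing the Scaling Parameter

Write $\beta=\beta_{t+1}$. Consider the error that one STORM update would make from the current state,

$$u_{t+1}=\beta m_t+(1-\beta)g_{t+1}+\beta\Delta_t-\nabla F(x_{t+1}).\tag{6}$$

Define $M_{t+1}$ as the amount by which the actual update does better:

$$M_{t+1}=\mathbb E\|u_{t+1}\|^2-\mathbb E\|z_{t+1}\|^2.\tag{7}$$

Any bound on $\mathbb E\|u_{t+1}\|^2$ is then a bound on $\mathbb E\|z_{t+1}\|^2+M_{t+1}$, whatever $\gamma_{t+1}$ is.

**Connection with the original definition.** Let $\theta=\beta(1-\gamma_{t+1})$. By (2), $z_{t+1}=u_{t+1}-\theta\Delta_t$. Expanding the square gives

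$$M_{t+1}=\mathbb E\|\Delta_t\|^2\,\big(A_{t+1}^2-(\theta-A_{t+1})^2\big),\qquad A_{t+1}=\frac{\mathbb E\langle\Delta_t,u_{t+1}\rangle}{\mathbb E\|\Delta_t\|^2},\tag{8}$$

with $A_{t+1}=0$ if the denominator vanishes. This is exactly the quantity in the proof of [Y, Lemma C.2]. The three terms of its numerator there come from writing

$$u_{t+1}=\beta z_t+(1-\beta)(g_{t+1}-\mathbb E_tg_{t+1})+\beta(\Delta_t-\mathbb E_t\Delta_t).$$

In particular, $M_{t+1}=0$ when $\gamma_{t+1}=1$. The choice $\theta=A_{t+1}$ made in [Y] maximizes $M_{t+1}$ and makes it nonnegative.

### 3.2 Removing Weight Decay

Let $F_t(x)=F(x)+\frac\lambda2\|x\|_{H_t}^2$ be the dynamically regularized loss of Zhou et al. (2024). Multiplying (1) by $H_t/\eta_t$ gives

$$\nabla F_t(x_t)=-z_t-H_t\delta_t/\eta_t.\tag{9}$$

The right side has the same form for every $\lambda$. We therefore expand $F_t$ in place of $F$, and a single descent computation covers both algorithms.

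## 4 Counterexamples

This section justifies the conventions and corrections of Section 2. The convergence proof does not use it.

Take $d=1$, $\lambda=0$, $x_1=0$, $H_t=2\rho$ and $f(x,\xi)=F(x)+\xi x$. Unless stated otherwise, $L=\rho=1$, $c=36$, $s=216$, $\gamma_t=1$, $F\equiv0$, and $\xi$ is a uniform sign, so that $\sigma=1$.

**The time weight.** Let $F(x)=\cos x$ and $\gamma_2=0$. Then $u_2=\beta_2\xi_1+(1-\beta_2)\xi_2$ and $\Delta_1=\xi_1\sin(\eta_1/2)$. Hence

$$M_2=\beta_2^2\big(1-(1-\sin(\eta_1/2))^2\big)>0,$$

and all later $M_t$ vanish. The right side of (5) is therefore negative for large $T$. The same holds if every $\gamma_t$ is chosen as in [Y], since $M_2$ can only increase and the later terms are nonnegative.

**The factor $\rho$.** Let $L=\rho$ be arbitrary. With $a_t=c\eta_t^2$ and $e_t=\mathbb E z_t^2$, we have $e_1=1$ and

$$e_{t+1}=(1-a_t)^2e_t+a_t^2.$$

Since $(1-a)^2a/2+a^2\ge a/2$ and $a_t$ decreases, induction gives $e_t\ge a_t/2$. So the left side of (5) is at least $9T^{-2/3}$. For fixed $T$, the right side tends to $\frac34T^{-2/3}$ as $\rho\to\infty$.

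**Negative momentum parameters.** Fix $T=s$ and let $c\to\infty$. The same recursion gives $e_3\ge(1-a_1)^2(1-a_2)^2$, which has order $c^4$. The right side of (5) has order $c^2$.

**Clipping.** Let $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. After clipping to $[-1,1]$, the gradient estimate has mean $-1/3$. The clipped algorithm thus has $\mathbb Em_t\to-1/3$ and $\liminf e_t\ge1/9$, while the right side of (5) tends to zero.

**Zero initialization.** Let $F(x)=\sin x$ with no noise. Starting from $m_0=0$ with $\beta_1=1-cs^{-2/3}$ gives $|z_t|=\prod_{k\le t}\beta_k\ge1/2$ for $t\le s^{2/3}/72$. For $T=s\to\infty$, the left side of (5) has order at least $s^{-1/3}$, while the right side is $2s^{-2/3}$.

## 5 Conclusion

Identities (7) and (9) reduce the MARS guarantee to two classical estimates: the errors bound the steps, and the steps bound the errors. Adding the two proves the theorem. The clipped algorithm has no such rate under these assumptions alone, and we claim none for it.

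# Appendix

## A Related Work

**Analyses of Recursive Momentum.** The one-step variance bound and the weight $1/\eta_{t-1}$ in Lemma 2 come from Cutkosky and Orabona (2019). Descent under a lower bound on $H_t$ follows Huang et al. (2021). Estimating cumulative errors and steps directly, without a joint potential, is also known; see Levy et al. (2021).

The simplest recent proof we know for STORM is that of Jiang et al. (2026, Theorem 1). It treats $H_t=I$, $\gamma_t=1$ and $\lambda=0$ with a horizon-dependent constant step, for which it removes the logarithm. It uses versions of our two one-step estimates, followed by a potential lemma with three conditions on the momentum schedule. Here that last stage consists of the line (14) and one addition.

**Analyses of MARS.** The closest work is [Y], whose proof is the only one we know of this theorem. Its informal discussion of control variates already compares the optimal $\gamma$ with $\gamma=1$, and its second Lyapunov function contains $F_t$. We take the comparison as the definition of $M_{t+1}$ and apply descent to $F_t$ directly. The table shows what this saves.

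| In [Y] | Here |
|---|---|
| Expansion and minimization in $\gamma$ (Lemma C.2) | Only the STORM error (6) is estimated |
| Two descent lemmas and a cross-term lemma (C.3, C.4, D.2) | One display, based on (9) |
| Two-sided stability of $\sqrt{v_t}$ (C.1) | $\sqrt{v_{t+1}}\le\sqrt{v_t}+\eta_t^3$ |
| Concavity lemma for the step sizes (C.5) | $(\eta_t/\eta_{t-1})^3=1-\eta_t^3$ |
| Two Lyapunov arguments | One sum of two inequalities |

Wang et al. (2026) reported the omitted clipping and the lost factor $\rho$. Liu et al. (2025) analyze a Muon variant, and their bound keeps time weights on the analogue of $M_{t+1}$. Shulgin et al. (2026) and Chayti and Jaggi (2026) study the effect of scaling the correction and obtain guarantees of a different form.

## B Theoretical Analysis

We use the assumptions of [Y].

**Assumption 1 (Variance).** For all $x$, $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

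**Assumption 2 (Smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz. Hence so is $\nabla F$.

**Assumption 3 (Preconditioner).** There is $\rho>0$ such that $H_t\succeq\rho I$ for all $t$.

**Theorem 1.** *Run (1)–(2) with the schedule (4) and any sequence $\gamma_t$, under Assumptions 1–3. If $\lambda>0$, suppose also that $H_t$ is given by (3), that $s\ge64\lambda^3$, and that $\|x_t\|\le D$ for all $t$. For $T\ge s$, put $\ell=\log(s+T)$ and*

$$B=G+\frac{\lambda D^2}{2}(1+\epsilon+\ell),\qquad R=\sum_{t=1}^T\Big(\frac{s+t}{T}\Big)^{1/3}M_{t+1},$$

*so that $B=G$ when $\lambda=0$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)-m_t\|^2\le\Big(2\rho B+\frac{\rho^2c^2\sigma^2\ell}{4L^2}\Big)\frac1{T^{2/3}}-\frac{\rho^2R}{8L^2T^{1/3}},\tag{10}$$

$$\frac1T\sum_{t=1}^T\frac{\mathbb E\|x_{t+1}-x_t\|^2}{\eta_t^2}\le\Big(\frac{16B}{3\rho}+\frac{2c^2\sigma^2\ell}{3L^2}\Big)\frac1{T^{2/3}}-\frac{R}{3L^2T^{1/3}}.\tag{11}$$

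**Remark (Strength).** For the choice of $\gamma_t$ in [Y], we have $R\ge0$. Theorem 1 then implies all four of their inequalities, with the two corrections of Section 2.

- Theorem B.5 consists of (10), and of (11) with $R/6$ in place of $R/3$.
- Theorem B.6 uses the larger constant $B+\lambda D^2\ell/2$. With that constant, it consists of (10) with $R/16$ in place of $R/8$, and of (11) with the right side tripled.
- Both state the step bound with the smaller weight $1/\eta_t$ on the left.

Their condition $s\ge8L^3/\rho^3$ is not needed separately.

**Remark (Rate).** Suppose $R\ge0$ and $H_t\preceq hI$. For (3) one may take $h=1+\epsilon$. By (9),

$$\|\nabla F_t(x_t)\|^2\le2\|z_t\|^2+2h^2\|\delta_t\|^2/\eta_t^2.$$

Theorem 1 and Jensen's inequality then give $\frac1T\sum_{t\le T}\mathbb E\|\nabla F_t(x_t)\|=O(\sqrt{\log T}/T^{1/3})$. Without weight decay, $F_t=F$.

## C Proof of the Theorem

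By induction, $x_t$ and $m_t$ are square integrable, so the following sums are finite:

$$\mathcal E=\sum_{t=1}^T\eta_t\,\mathbb E\|z_t\|^2,\qquad \mathcal S=\sum_{t=1}^T\frac{\mathbb E\|\delta_t\|^2}{\eta_t}.$$

Under the hypotheses of Theorem 1, each sum controls the other. Both lemmas are proved in Appendix D.

**Lemma 1.**
$$\mathcal S\le\frac{2}{\rho^2}\,\mathcal E+\frac2\rho\Big(F(x_1)-F_*+\frac{\lambda D^2}{2}(1+\epsilon+\ell)\Big).\tag{12}$$

**Lemma 2.**
$$\frac{32L^2}{\rho^2}\,\mathcal E+T^{1/3}R\le2L^2\mathcal S+s^{1/3}\sigma^2+2c^2\sigma^2\ell.\tag{13}$$

*Proof of Theorem 1.* Add $8L^2$ times (12) to (13):

$$\frac{16L^2}{\rho^2}\,\mathcal E+6L^2\mathcal S\le\frac{16L^2}{\rho}B+2c^2\sigma^2\ell-T^{1/3}R.$$

Both terms on the left are nonnegative, so each is at most the right side. Since $T\ge s$, we have $1/\eta_t\le2T^{1/3}$ for $t\le T$. The left sides of (10) and (11) are therefore at most $2T^{-2/3}\mathcal E$ and $2T^{-2/3}\mathcal S$, and both bounds follow. ∎

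## D Proof of Auxiliary Lemmas

Both proofs use $\sum_{t=1}^T\eta_t^3\le\int_s^{s+T}dr/r\le\ell$.

### D.1 Proof of Lemma 1

From $c\eta_t^2\le1$ we get $L\eta_t\le\rho/4$, and from $s\ge64\lambda^3$ we get $\lambda\eta_t\le1/4$. Apply the descent inequality to $F$, expand the quadratic part of $F_t$ exactly, and insert (9):

$$\begin{aligned}
F_t(x_{t+1})-F_t(x_t)&\le-\langle z_t,\delta_t\rangle-\Big(\frac1{\eta_t}-\frac\lambda2\Big)\|\delta_t\|_{H_t}^2+\frac L2\|\delta_t\|^2\\
&\le\|z_t\|\,\|\delta_t\|-\frac{3\rho}{4\eta_t}\|\delta_t\|^2\\
&\le\frac{\eta_t}{\rho}\|z_t\|^2-\frac{\rho}{2\eta_t}\|\delta_t\|^2.
\end{aligned}$$

The second line uses Assumption 3, and the third is Young's inequality.

If $\lambda>0$, then (3) gives $v_1\le1$ and $\sqrt{v_{t+1}}\le\sqrt{v_t+\eta_t^6}\le\sqrt{v_t}+\eta_t^3$ in each coordinate. Hence

$$F_1(x_1)\le F(x_1)+\frac{\lambda D^2}{2}(1+\epsilon),\qquad F_{t+1}(x_{t+1})\le F_t(x_{t+1})+\frac{\lambda D^2}{2}\eta_t^3.$$

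For $\lambda=0$ these hold trivially. Sum over $t\le T$, use $F_{T+1}\ge F_*$, take expectations, and multiply by $2/\rho$ to obtain (12). ∎

### D.2 Proof of Lemma 2

Write $\beta=\beta_{t+1}\in[0,1]$ and $e_t=\mathbb E\|z_t\|^2$. Conditionally on $\xi_1,\dots,\xi_t$, the vectors $x_t$, $x_{t+1}$ and $m_t$ are fixed. By (6), $u_{t+1}$ has conditional mean $\beta z_t$. Its conditional variance is that of $(1-\beta)g_{t+1}+\beta\Delta_t$, which is at most $2(1-\beta)^2\sigma^2+2L^2\|\delta_t\|^2$ by Assumptions 1 and 2. By (7) and $\beta^2\le\beta$,

$$e_{t+1}+M_{t+1}=\mathbb E\|u_{t+1}\|^2\le\beta e_t+2c^2\sigma^2\eta_t^4+2L^2\,\mathbb E\|\delta_t\|^2.$$

With $\eta_0=s^{-1/3}$, the schedule (4) and $\eta_t\le1$ give

$$\beta+\frac{32L^2}{\rho^2}\eta_t^2\le1-\eta_t^3=\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^3\le\frac{\eta_t}{\eta_{t-1}}.\tag{14}$$

Substituting this bound on $\beta$ and dividing by $\eta_t$, we get

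$$\frac{32L^2}{\rho^2}\eta_te_t+\frac{M_{t+1}}{\eta_t}\le\frac{e_t}{\eta_{t-1}}-\frac{e_{t+1}}{\eta_t}+2c^2\sigma^2\eta_t^3+2L^2\frac{\mathbb E\|\delta_t\|^2}{\eta_t}.$$

Sum over $t\le T$. Since $e_1\le\sigma^2$, $e_{T+1}\ge0$ and $\sum_{t\le T}M_{t+1}/\eta_t=T^{1/3}R$, this gives (13). ∎
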